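# Convergence rates of gradient descent for ReLU networks of any width, up to the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small ReLU networks have a singular neural tangent kernel (NTK) matrix, and their training error usually settles at a nonzero level. Martin Xavier, Chamoin and Fribourg obtained a linear rate toward such a level by assuming convergence of the weights, local strong convexity and a spectral gap. This paper replaces these three assumptions by a condition on the step size $h$, under which the largest NTK eigenvalue may come close to $2/h$. For arbitrary data and width, we prove that the weights and the error converge linearly unless the smallest output weight tends to zero, even if the activation patterns never stop changing. For almost all labels, a rate holds without this exception: the weights converge, and the error is farther than $\varepsilon$ from its limit during only $\mathrm{polylog}(1/\varepsilon)$ iterations. Finally, a toy example shows that the threshold $2/h$ is optimal.

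**Contents**

1. Introduction
2. Gradient Descent for Neural Networks
3. Convergence of the training error
4. Conclusion

## 1 Introduction

Neural networks with few neurons are attractive when predictions must be fast, for instance to imitate a predictive controller [15]. They are commonly trained by gradient descent (GD) with a constant step. With the ReLU activation, the gradient can jump whenever a neuron switches on or off at a data point. The loss may then increase however small the step is, and the classical convergence theory does not apply.

For wide networks, this difficulty is resolved by the NTK of Jacot et al. [12]. Du et al. [7] showed that few activations change and that the NTK matrix stays positive definite, which gives linear convergence to zero. When there are fewer parameters than data, however, this matrix is singular.

Several works treat narrower networks in continuous time. Bowman and Montúfar [2] bounded the deviation from the kernel dynamics, Eberle et al. [9] obtained polynomial rates for bounded gradient flows, and Dana et al. [5] proved exponential convergence for weakly correlated inputs. In discrete time, Holzmüller and Steinwart [11] analyzed a singular NTK matrix in a regime where activations do not change. Martin Xavier et al. [15, 16] stated linear convergence of the error to a constant, under three assumptions recalled in Section 2.

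Another line of research concerns general semialgebraic losses. Lai and Song [14] proved that bounded subgradient sequences converge for steps of order $1/k$. For a constant step, Chzhen and Schechtman [3] bounded a measure of stationarity, up to a remainder depending on the step. Josz and Lai [13] showed that a constant step can make local minima unstable.

In this paper, we prove rates for the exact GD iterates, with a constant step and no remainder. Both layers are trained, and activations may change infinitely often. The main restriction is that training stays below the edge of stability $2/h$ observed by Cohen et al. [4]. To our knowledge, no such rates have been published for arbitrary inputs, width and initialization.

Section 2 presents the setting and the main theorem. Section 3 contains the proof, followed by a toy example on the role of the step-size condition. Section 4 discusses what remains open.

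## 2 Gradient Descent for Neural Networks

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and $\Delta\xi_k=\xi_{k+1}-\xi_k$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $P_V$ is the orthogonal projection onto a subspace $V$.

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are nonzero and form the rows of a matrix $X$. The labels form $y\in\mathbb R^n$. For $w\in\mathbb R^d$, let
$$D(w)=\operatorname{diag}\big(\mathbb I\{x_i^\top w\ge0\}\big),\qquad \phi(w)=D(w)Xw .$$

### 2.2 Preliminaries

The parameter $\theta=(a,W)$ consists of the output weights $a\in\mathbb R^m$ and the hidden weights $W=(w_1,\dots,w_m)\in\mathbb R^{md}$. The predictions, the error and the loss are
$$p=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r),\qquad v=p-y,\qquad \mathcal L=\tfrac12\|v\|^2 .$$

Let $D_{r,k}=D(w_{r,k})$, and call $(D_{1,k},\dots,D_{m,k})$ the *pattern* at step $k$. The Jacobian $J_k$ consists of the columns $\phi(w_{r,k})/\sqrt m$ and the blocks $a_{r,k}D_{r,k}X/\sqrt m$. As in [15], GD and the NTK matrix are given by
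$$\theta_{k+1}=\theta_k-hJ_k^\top v_k,\qquad H_k=J_kJ_k^\top. \tag{1}$$
We denote by $v_k^1$ and $v_k^2$ the projections of $v_k$ onto the range and the kernel of $H_k$.

Let $\mathcal E$ be the family of subspaces spanned by subsets of the inputs, including $\{0\}$. Let $\alpha\in(0,1]$ be the smallest nonzero distance from a vector $x_i/\|x_i\|$ to a member of $\mathcal E$, and put $R=(2/\alpha)^d$.

Let $\mathcal F$ be the finite family of all sums of subspaces $DX(E^\perp)$, where $E\in\mathcal E$ and $D$ is diagonal with entries in $\{0,1\}$. We call $y$ *generic* if $P_Vy\ne P_{V'}y$ for all distinct $V,V'\in\mathcal F$. This excludes only finitely many proper subspaces of $\mathbb R^n$.

### 2.3 Main Result

**Problem 1.** *Find conditions on $h$ under which the error of (1) converges, identify its limit, and bound its rate of convergence.*

The following answer is Theorem 3 of [15].

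**Theorem 1** ([15]). *Suppose that GD converges to a local minimizer and that $\mathcal L$ is strongly convex near every local minimizer. Suppose also that, along the gradient flow, the NTK matrix eventually has constant rank and nonzero eigenvalues at least $\lambda^*>0$. If $h<\min\{2/L,2/\lambda^*\}$, where $L$ is a Lipschitz constant associated with the loss, then for some $k_0$ and all $k\ge k_0$,*
$$\|v_k\|\le\sqrt{(1-\tfrac12\lambda^*h)^{2(k-k_0)}\|v^1_{k_0}\|^2+\|v^2_{k_0}\|^2}.$$

We do not use this result. Its strong convexity assumption cannot hold when both layers are trained, since $\mathcal L$ is invariant under $(a_r,w_r)\mapsto(ca_r,w_r/c)$ for $c>0$. Its proof also works with the recursion $v_{k+1}=(I_n-hH_k)v_k$, which omits first-order terms when the pattern changes.

Our standing assumption is the following.

**Assumption 1.** *There is $\eta\in(0,1]$ such that, for all large $k$,*
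$$h\lambda_{\max}(H_k)\le2-\eta, \tag{2}$$
$$\frac{\|X\|}{\sqrt m}\max\big\{\sqrt h\,\|a_k\|,\ h\|y\|\big\}\le\delta:=\Big(\frac{\eta}{250R}\Big)^2. \tag{3}$$

This plays the role of $h<2/L$. For example, it holds with $\eta=1$ if $h\|X\|^2\|\theta_k\|^2/m$ and $h\|X\|\|y\|/\sqrt m$ stay below $(250R)^{-4}$. Some statements also use a spectral gap along the iterates, with no condition on the rank.

**Assumption 2.** *There is $\lambda^*>0$ such that, for all large $k$, every nonzero eigenvalue of $H_k$ is at least $\lambda^*$.*

**Theorem 2.** *Let the data, the width and the initialization be arbitrary, and let $\nu$ be the number of patterns that occur infinitely often. Under Assumption 1, $v_k$ converges to $v_\infty=P_Vy-y$ for some $V\in\mathcal F$. Moreover:*

*(i) If $y$ is generic, then $\sum_k\|\Delta\theta_k\|<\infty$, so the weights converge. There is $C$ such that, for all $\varepsilon\in(0,1/3]$,*
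$$\#\{k:\|v_k-v_\infty\|>\varepsilon\}\le C\log^\nu(1/\varepsilon). \tag{4}$$

*(ii) Suppose either that $\min_r|a_{r,k}|$ does not tend to $0$, or that $y$ is generic and Assumption 2 holds. Then the weights converge linearly. There are $k_0$, $C$ and $q\in(0,1)$ such that, for all $k\ge k_0$, we have $v_k^2=v_\infty$ and*
$$\|v_k\|\le\sqrt{Cq^{2(k-k_0)}\|v^1_{k_0}\|^2+\|v^2_{k_0}\|^2}. \tag{5}$$

*(iii) If Assumption 2 holds and $\nu=1$, the conclusion of (ii) holds for arbitrary labels, with $C=1$ and any $q\in(\max\{1-h\lambda^*,1-\eta\},1)$.*

Part (i) and the first case of part (ii) use none of the three assumptions of Theorem 1. Part (iii) covers the case of a pattern that stops changing, and improves the factor $1-\frac12\lambda^*h$ whenever $h\lambda^*<2\eta$.

**Remark 1.** The hypotheses of (i) and (ii) cannot simply be dropped. For $n=d=m=1$, $x_1=1$, $y=0$ and small $a_0=w_0>0$, one has $a_{k+1}=a_k-ha_k^3$, so $v_k\sim1/(2hk)$.

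## 3 Convergence of the training error

Put $\kappa=\|X\|/\sqrt m$ and replace $X,\theta,y$ by $X/\|X\|,\ \kappa\sqrt h\,\theta,\ \kappa hy$. This gives GD with step $1$ for the network $p=\sum_ra_r\phi(w_r)$. The error is multiplied by $\kappa h$ and the NTK matrix by $h$. After discarding finitely many iterates, we may therefore assume in Subsections 3.1–3.4 that
$$\Delta a_{r,k}=-\langle v_k,\phi(w_{r,k})\rangle,\qquad \Delta w_{r,k}=-a_{r,k}X^\top D_{r,k}v_k, \tag{6}$$
$$\|X\|=1,\qquad \|J_k\|^2\le2-\eta,\qquad \|a_k\|\le\delta,\qquad \|y\|\le\delta .$$
In particular $\|v_k\|\le\sqrt2\,\delta+\delta\le3\delta$.

Let $g_k=\|\Delta\theta_k\|$ and $Q_k=\|W_k\|^2-\|a_k\|^2$. Since $\langle w_{r,k},\Delta w_{r,k}\rangle=a_{r,k}\Delta a_{r,k}$,
$$\Delta Q_k=\|\Delta W_k\|^2-\|\Delta a_k\|^2. \tag{7}$$
The quantity $Q$ is conserved by the gradient flow [6], and the discrete drift of such a quantity was used in [13] to prove instability.

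We first bound $\sum g_k^2$ by the drift of $Q$. We then bound this drift by quadratic terms at the two ends of a time interval. An induction on the number of patterns turns these estimates into rates.

### 3.1 A substitute for the descent lemma

We compare each neuron with a nearby point that does not cross any activation boundary during a step. Projections onto nearby strata serve a similar purpose in [3, 14]. The convex set below is modeled on the one used by Dupuis and Ishii [8] for the Skorokhod problem.

**Lemma 1.** *For each $\epsilon\ge0$ there is a map $\Pi:\mathbb R^d\to\mathbb R^d$ such that, for all $w,w'$:*

*(a) $\|w-\Pi w\|\le R\epsilon$;*

*(b) $\langle w'-w,\Pi w'-\Pi w\rangle\ge\|\Pi w'-\Pi w\|^2$;*

*(c) if $\|w'-w\|\le\epsilon$ and $x_i^\top\Pi w\ne0$, then $(x_i^\top w')(x_i^\top\Pi w)>0$.*

*Proof.* For $\epsilon=0$ take the identity. Otherwise rescale to $\epsilon=1$. Define $t_0=0$ and $t_{j+1}^2=t_j^2+(t_j+1)^2/\alpha^2$ with $t_j\ge0$, so that $t_j+1\le(2/\alpha)^j$. The set
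$$\mathcal C=\{z:\ \|P_{E^\perp}z\|^2\le R^2-t_{\dim E}^2\ \text{ for all }E\in\mathcal E\}$$
is closed, convex and contained in the ball of radius $R$. All its constraints are strict at $0$. Let $z$ be the projection of $w$ onto $\mathcal C$, and set $\Pi w=w-z$. Then (a) is clear, and (b) follows from the firm nonexpansiveness of projections.

For (c), choose $x=\pm x_i/\|x_i\|$ with $x^\top\Pi w>0$. By the Karush–Kuhn–Tucker conditions, $\Pi w$ is a nonnegative combination of the vectors $P_{E^\perp}z$ whose constraints are tight. Hence some tight $E$, of dimension $j$ say, has $x^\top P_{E^\perp}z>0$. In particular $x\notin E$.

The constraint for $\{0\}$ gives $\|P_Ez\|\le t_j$. The constraint for $E+\mathbb Rx$ gives
$$\frac{(x^\top P_{E^\perp}z)^2}{\|P_{E^\perp}x\|^2}\ge t_{j+1}^2-t_j^2,$$
so $x^\top P_{E^\perp}z\ge t_j+1$. Therefore $x^\top z\ge1$, $x^\top w>1$ and $x^\top w'>0$. □

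**Lemma 2.** *For all $I\le K$,*
$$\sum_{k=I}^{K-1}g_k^2\le2(Q_K-Q_I)+\frac8\eta(\mathcal L_I-\mathcal L_K)+\frac{32R^2}{\eta^2}(g_I+g_K)^2. \tag{8}$$

*Proof.* Denote the left side by $G$. Put $\phi_{r,k}=\phi(w_{r,k})$ and $u_{r,k}=a_{r,k}v_k$. We have $\Delta p_k=\sum_r(\Delta a_{r,k}\phi_{r,k}+a_{r,k+1}\Delta\phi_{r,k})$, and $\phi$ is 1-Lipschitz. Hence
$$\|\Delta p_k\|\le\sqrt{2-\eta}\,\|\Delta a_k\|+\delta\|\Delta W_k\|\le2g_k. \tag{9}$$
Since $\Delta u_{r,k}=a_{r,k+1}\Delta p_k+\Delta a_{r,k}v_k$, it follows that $\sum_r\|\Delta u_{r,k}\|^2\le25\delta^2g_k^2$. Expanding the loss gives
$$\begin{aligned}\Delta\mathcal L_k&=\sum_r\langle u_{r,k},\Delta\phi_{r,k}\rangle-\|\Delta a_k\|^2+\sum_r\Delta a_{r,k}\langle v_k,\Delta\phi_{r,k}\rangle+\tfrac12\|\Delta p_k\|^2\\&\le\sum_r\langle u_{r,k},\Delta\phi_{r,k}\rangle-\tfrac\eta2\|\Delta a_k\|^2+3\delta g_k^2.\end{aligned} \tag{10}$$

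Fix a neuron, drop its index, and consider a block of steps $i\le k<j$. Apply Lemma 1 with $\epsilon=\max_{i\le k<j}\|\Delta w_k\|$, and put $\zeta_k=\Pi w_k$. By (c), $\phi$ coincides with $D_kX$ at both $\zeta_k$ and $\zeta_{k+1}$. Thus (6) and (b) give
$$\langle u_k,\phi(\zeta_{k+1})-\phi(\zeta_k)\rangle=-\langle\Delta w_k,\Delta\zeta_k\rangle\le0 .$$
For $i\le k\le j$, the difference $\rho_k=\phi_k-\phi(\zeta_k)=D_kX(w_k-\zeta_k)$ satisfies $\|\rho_k\|\le R\epsilon$ and $|\langle u_k,\rho_k\rangle|\le R\epsilon\|\Delta w_k\|$. Summation by parts yields
$$\sum_{k=i}^{j-1}\langle u_k,\Delta\phi_k\rangle\le\sum_{k=i}^{j-1}\langle u_k,\Delta\rho_k\rangle\le R\epsilon\Big(\|\Delta w_i\|+\|\Delta w_j\|+\sum_{k=i}^{j-1}\|\Delta u_k\|\Big). \tag{11}$$

Let $N=\lceil1/\delta\rceil$. Cut $[I,K]$ at its interior points in one residue class modulo $N$, chosen so that the sum of $g_k^2$ over the cuts is at most $G/N$. Each block has at most $N$ steps, and the sum of $\epsilon^2$ over all blocks and neurons is at most $G$. By (11) and the Cauchy–Schwarz inequality,
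$$\begin{aligned}\sum_{k=I}^{K-1}\sum_r\langle u_{r,k},\Delta\phi_{r,k}\rangle&\le R\sqrt G\,\big(g_I+g_K+2\sqrt{G/N}+5\delta\sqrt{NG}\big)\\&\le R\sqrt G\,(g_I+g_K)+10R\sqrt\delta\,G .\end{aligned}$$
Now $10R\sqrt\delta+3\delta\le\eta/16$, and $R\sqrt G(g_I+g_K)\le\frac\eta{16}G+\frac{4R^2}\eta(g_I+g_K)^2$. Summing (10) therefore gives
$$\frac\eta2\sum_{k=I}^{K-1}\|\Delta a_k\|^2\le\mathcal L_I-\mathcal L_K+\frac\eta8G+\frac{4R^2}\eta(g_I+g_K)^2 .$$
By (7), the left side equals $\frac\eta4(G-Q_K+Q_I)$, which proves (8). □

The boundedness argument in the next lemma is a form of the perceptron cycling theorem [1].

**Lemma 3.** *The weights are bounded, $g_k\to0$, and $p_k\to p_\infty=P_Vy$ for some $V\in\mathcal F$.*

*Proof.* We have $x_i^\top w_{r,k}\le\|J_k\|\le\sqrt2$ and $\|\Delta w_{r,k}\|\le1$. Apply Lemma 1 with $\epsilon=1+\sqrt2/\min_i\|x_i\|$. If $x_i^\top w_{r,k}\ge0$, the hyperplane $x_i^\perp$ passes within $\epsilon$ of both $w_{r,k}$ and $w_{r,k+1}$. By (c), it contains their images under $\Pi$. As $\Delta w_{r,k}$ is a combination of these $x_i$, property (b) gives $\Pi w_{r,k+1}=\Pi w_{r,k}$. So the weights are bounded by (a), and (8) implies $g_k\to0$.

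Every cluster point of $(p_k)$ is attained along a subsequence with a constant pattern $(D_r)$ and $\theta_k\to\theta^*$. Let $V$ be the sum of the ranges of $D_rX$ over the neurons with $a_r^*\ne0$. Then $p(\theta^*)\in V$, and (6) gives $p(\theta^*)-y\perp V$. Hence $p(\theta^*)=P_Vy$. The bounded sequence $(p_k)$ thus has finitely many cluster points, and $\Delta p_k\to0$, so it converges. □

### 3.2 Estimates near a cluster point

Put $e_k=v_k-v_\infty=p_k-p_\infty$ and $\gamma_{r,k}=X^\top D_{r,k}v_\infty$. The vectors $\gamma_{r,k}$ take finitely many values, and (6) becomes
$$\begin{aligned}\Delta a_{r,k}&=-\langle\gamma_{r,k}+X^\top D_{r,k}e_k,\ w_{r,k}\rangle,\\ \Delta w_{r,k}&=-a_{r,k}(\gamma_{r,k}+X^\top D_{r,k}e_k).\end{aligned} \tag{12}$$

Fix a cluster point $\theta^*$ of the weights, and let $A=\{r:a_r^*\ne0\}$. In this subsection and the next, we assume that **$y$ is generic or $A=[m]$**. The second option is available whenever $\min_r|a_{r,k}|\not\to0$.

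Choose an open ball $U$ centered at $\theta^*$ on which $|a_r|\ge|a_r^*|/2$ for $r\in A$, and on which every $x_i^\top w_r$ that is nonzero at $\theta^*$ keeps its sign. An index $k$ is *local* if $k\ge k_1$ and $\theta_k\in U$. An interval is local if all its indices are. We will increase $k_1$ finitely many times. Constants $C$ are independent of the indices and intervals considered, and remain valid when $k_1$ increases.

Define
$$T_r=\{w:\ x_i^\top w=0\text{ whenever }x_i^\top w_r^*=0\},\qquad V^*=\sum_{r\in A}D(w_r^*)X\,T_r .$$
Then $V^*\in\mathcal F$ and $p_\infty\in V^*$. For local $k$, the maps $D_{r,k}X$ and $D(w_r^*)X$ agree on $T_r$.

**Lemma 4.** *If $k_1$ is large enough, every local $k$ satisfies:*

*(a) $|a_{r,k}|\le Cg_k$ whenever $\gamma_{r,k}\ne0$, and $\gamma_{r,k}=0$ for $r\in A$;*

*(b) $\operatorname{range}(D_{r,k}X)\subset V^*$ whenever $r\notin A$ and $\gamma_{r,k}=0$;*

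*(c) $\|e_k\|\le Cg_k$, $\ |\langle\gamma_{r,k},w_{r,k}\rangle|\le Cg_k$, and $\big|\mathcal L_k-\frac12\|v_\infty\|^2\big|\le Cg_k^2$.*

*Proof.* The nonzero values of $\gamma_{r,k}$ are bounded away from $0$, while $e_k\to0$ and $g_k\to0$. So (a) follows from (12). In particular $v_\infty\perp V^*$.

In the situation of (b), $y$ is generic. Both $V^*$ and $V^*+\operatorname{range}(D_{r,k}X)$ contain $p_\infty$ and are orthogonal to $v_\infty$. The vector $y=p_\infty-v_\infty$ has the same projection on both, so they are equal.

By (a) and (b), $e_k$ lies within $Cg_k$ of $\sum_{r\in A}\operatorname{range}(D_{r,k}X)$. Since there are finitely many patterns, its projection on this space has norm at most $C\sum_{r\in A}\|X^\top D_{r,k}e_k\|$, which is at most $Cg_k$ by (12). This proves the first bound in (c), and the second follows from (12). The third follows from these bounds, (a), and the identity
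$$\mathcal L_k-\tfrac12\|v_\infty\|^2=\sum_ra_{r,k}\langle\gamma_{r,k},w_{r,k}\rangle+\tfrac12\|e_k\|^2,$$
which holds because $v_\infty\perp p_\infty$. □

The *length* of an interval of indices will mean the sum of $g_k$ over it. A *round* of $[I,K]$ is a subinterval in which every pattern of $[I,K]$ occurs. The next lemma is the central estimate.

**Lemma 5.** *Let $[I,K]$ be a local interval of length $\Lambda$. If a round of length $\ell$ starts at $I$ and a round of length $\ell'$ ends at $K$, then*
$$\sum_{k=I}^Kg_k^2\le C(\ell^2+\ell'^2+\Lambda^3). \tag{13}$$

*Proof.* Let $B$ be the set of neurons $r$ such that $\gamma_{r,k}\ne0$ for some $k\in[I,K]$. It is disjoint from $A$. Define the subspaces
$$Z_r=\{w:\ D_{r,j}Xw=D_{r,k}Xw\ \text{ and }\ \langle\gamma_{r,k},w\rangle=0\ \text{ for all }j,k\in[I,K]\}.$$
Only finitely many such linear systems can arise, so the constants attached to them are uniform.

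*Step 1: a reference point.* If two of the matrices $D_{r,k}$ differ in entry $i$, then $x_i^\top w_r$ changes sign during the first round, so $|x_i^\top w_{r,I}|\le\ell$. Each value of $\gamma_{r,k}$ also occurs in that round. Lemma 4 therefore gives $|\langle\gamma_{r,k},w_{r,I}\rangle|\le C\ell$, and $|a_{r,I}|\le C\ell$ for $r\in B$. The same reasoning applies to the last round. Consequently,
$$\operatorname{dist}(w_{r,I},Z_r)\le C\ell,\qquad \operatorname{dist}(w_{r,K},Z_r)\le C\ell'. \tag{14}$$

Set $\bar a_r=0$ for $r\in B$ and $\bar a_r=a_{r,I}$ otherwise. The vector
$$z=p_\infty-\sum_r\bar a_rD_{r,I}XP_{Z_r}w_{r,I}$$
has norm at most $\|e_I\|+C\ell\le C\ell$. It belongs to $\sum_{r\in A}D_{r,I}XZ_r$. Indeed, this space contains $V^*$ because $T_r\subset Z_r$ for $r\in A$, and the terms with $r\notin A\cup B$ lie in $V^*$ by Lemma 4(b).

We can thus cancel $z$ by modifying $P_{Z_r}w_{r,I}$, for $r\in A$, by vectors of $Z_r$ of norm at most $C\ell$. This gives $\bar\theta=(\bar a,\bar W)$ such that
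$$\bar w_r\in Z_r,\qquad \|\bar\theta-\theta_I\|\le C\ell,\qquad \sum_r\bar a_rD_{r,k}X\bar w_r=p_\infty\quad(I\le k\le K). \tag{15}$$

*Step 2: an indefinite Lyapunov function.* Write $w_r^\perp=P_{Z_r^\perp}w_r$, and define
$$\Psi_k=\|a_k-\bar a\|^2+\sum_{r\notin B}\|w_{r,k}-\bar w_r\|^2-\sum_{r\in B}\|w_{r,k}^\perp\|^2 .$$
Fix $k\in[I,K]$ and drop it from the notation. We expand $\Delta\Psi$ using (12). A neuron $r\notin B$ has $\gamma_r=0$, so its contribution to the part linear in $\Delta\theta$ is
$$-2\big\langle e,\ D_rX\big[a_rw_r-\bar a_r\bar w_r+(a_r-\bar a_r)(w_r-\bar w_r)\big]\big\rangle .$$
For $r\in B$, we have $\bar a_r=0$ and $\gamma_r\perp Z_r$, so the contribution is
$$-2a_r\langle\gamma_r+X^\top D_re,\ w_r-w_r^\perp\rangle=-2\big\langle e,\ D_rX[a_rw_r-a_rw_r^\perp]\big\rangle .$$
By (15) and $\|w_r^\perp\|\le\|w_r-\bar w_r\|$, these contributions add up to at most
$$-2\|e\|^2+\|e\|\,\|\theta-\bar\theta\|^2\le-2\|e\|^2+C\Lambda^2g .$$

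The part quadratic in $\Delta\theta$ is
$$\chi=\|\Delta a\|^2+\sum_{r\notin B}\|\Delta w_r\|^2-\sum_{r\in B}\|\Delta w_r^\perp\|^2\le g^2 .$$
By (7) and (12), it also satisfies
$$\chi+\Delta Q=2\sum_{r\notin B}\|\Delta w_r\|^2+\sum_{r\in B}\|P_{Z_r}\Delta w_r\|^2\le2\|a\|^2\|e\|^2\le2\|e\|^2 .$$
We obtain two inequalities for $k\in[I,K]$:
$$\Delta\Psi_k\le g_k^2-2\|e_k\|^2+C\Lambda^2g_k, \tag{16}$$
$$\Delta\Psi_k\le-\Delta Q_k+C\Lambda^2g_k. \tag{17}$$

*Step 3: summation.* By (14) and (15), $\Psi_I\le C\ell^2$ and $\Psi_K\ge-C\ell'^2$. Summing (17) gives $Q_K-Q_I\le C(\ell^2+\ell'^2+\Lambda^3)$. Insert this into (8), and use Lemma 4(c) together with $g_I\le\ell$ and $g_K\le\ell'$. □

### 3.3 Induction on the patterns

The following induction, and the use of moments of small order, are inspired by the work of Güntürk and Thao [10] on products of relaxed projections. Here (13) takes the place of the contraction available in their setting.

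**Lemma 6.** *For each $\nu'\ge0$ there is $C$ such that, if $k_1$ is large enough, every local interval with at most $\nu'$ patterns satisfies*
$$\sum_kg_k^s\le(C/s)^{\nu'}\max_kg_k^s\qquad\text{for all }s\in(0,1]. \tag{18}$$

*Proof.* For $\nu'=0$ the interval is empty. Assume the claim for $\nu'-1$, and take a local interval with exactly $\nu'$ patterns. Split it from left to right into rounds with as few indices as possible, followed by a remainder with fewer patterns.

A round without its last index has fewer than $\nu'$ patterns. Hence, on each round and on the remainder,
$$\sum g_k^s\le Cs^{1-\nu'}\max g_k^s. \tag{19}$$
In particular, the length $\ell_j$ of the $j$-th round lies between $\max g_k$ and $C\max g_k$, the maximum being taken over that round. Lemma 5, applied to the union of rounds $c,\dots,c'$, gives
$$\sum_{j=c}^{c'}\ell_j^2\le C_1\Big(\ell_c^2+\ell_{c'}^2+\Big(\sum_{j=c}^{c'}\ell_j\Big)^3\Big).$$

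Let $N=\lceil32C_1^2\rceil$. Since $g_k\to0$, we may increase $k_1$ so that $C_1(2N+1)^2\ell_j\le\frac12$ for every such round. For $c'-c\le2N$ the cubic term is then absorbed:
$$\sum_{j=c}^{c'}\ell_j^2\le2C_1(\ell_c^2+\ell_{c'}^2).$$
If round $c$ has at least $N$ rounds on each side, it follows that
$$N\ell_c^2\le2C_1\sum_{i=1}^N(\ell_{c-i}^2+\ell_{c+i}^2)\le4C_1^2(\ell_{c-N}^2+\ell_{c+N}^2).$$
Thus $\ell_c\le\frac12\max\{\ell_{c-N},\ell_{c+N}\}$. By iteration, a round with at least $iN$ rounds on each side has length at most $2^{-i}\max_j\ell_j$. Therefore
$$\sum_j\ell_j^s\le\frac{2N}{1-2^{-s}}\max_j\ell_j^s\le\frac Cs\max_kg_k^s .$$
Summing (19) over the rounds and the remainder proves (18). □

There are finitely many patterns, so the case $s=1$ shows that every local interval has length
$$\Lambda\le C\max_kg_k. \tag{20}$$
Choose a local $k_0$ for which $\|\theta_{k_0}-\theta^*\|+C\sup_{k\ge k_0}g_k$ is less than the radius of $U$. If $[k_0,K]$ is local, then so is $K+1$, by (20). Hence **all large indices are local**, $\sum_kg_k<\infty$, and $\theta_k\to\theta^*$.

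*Proof of Theorem 2(i).* The limit was identified in Lemma 3, and only (4) remains. For large $k_0$, exactly $\nu$ patterns occur after $k_0$. Lemmas 4 and 6 give $\sum_{k\ge k_0}\|e_k\|^s\le Cs^{-\nu}$ for all $s\in(0,1]$. So at most $k_0+Cs^{-\nu}\varepsilon^{-s}$ indices satisfy $\|e_k\|>\varepsilon$. Take $s=1/\log(1/\varepsilon)$. □

### 3.4 Linear convergence

*Proof of Theorem 2(ii) and (iii).* We first show that, in each case,
$$a_{r,k}\gamma_{r,k}=0\qquad\text{for all }r\text{ and all large }k. \tag{21}$$
If $\min_r|a_{r,k}|\not\to0$, choose $\theta^*$ with $A=[m]$. All large indices are local, and Lemma 4(a) applies.

Under Assumption 2, we have $g_k^2=v_k^\top H_kv_k\ge h\lambda^*\|v_k^1\|^2$. So the projection of $v_\infty$ on $\operatorname{range}H_k=\operatorname{range}J_k$ tends to $0$. When $a_{r,k}\ne0$, this range contains that of $D_{r,k}X$, so the norm of the projection bounds $\|\gamma_{r,k}\|$. As $\gamma_{r,k}$ takes finitely many values, (21) follows.

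Suppose $\gamma_{r,k}\ne0$ at a large index. Then $a_{r,k}=0$, so $w_{r,k+1}=w_{r,k}$ and $\gamma_{r,k+1}\ne0$. By induction this neuron never moves again, and passing to the limit in (12) gives $\langle\gamma_{r,k},w_{r,k}\rangle=0$. We call such a neuron *frozen*. All other neurons have $\gamma_{r,k}=0$. Consequently, for all large $k$,
$$J_k^\top v_\infty=0,\qquad g_k^2=\|J_k^\top e_k\|^2\le(2-\eta)\|e_k\|^2. \tag{22}$$

The space $\sum_{r:\,a_{r,k}\ne0}\operatorname{range}(D_{r,k}X)$ contains $p_k$, lies in $\operatorname{range}H_k$, and belongs to the finite family $\mathcal F$. For large $k$ it therefore contains $p_\infty$ too. Together with (22), this gives
$$v_k^1=e_k,\qquad v_k^2=v_\infty,\qquad \|v_k\|^2=\|e_k\|^2+\|v_\infty\|^2. \tag{23}$$
It remains to prove $\|e_k\|^2\le Cq^{2(k-k_0)}\|e_{k_0}\|^2$. Then (23) gives (5), and (22) gives linear convergence of the weights.

*Part (ii).* Increase $k_1$ so that the preceding facts hold from $k_1$ on, and consider a local interval $[I,K]$. In the proof of Lemma 5, every $r\in B$ is now frozen, so $w_{r,k}\in Z_r$ and $\Psi_k\ge0$. Let $[I,j]$ be the round starting at $I$ with the fewest indices, and let $\ell$ be its length. Summing (16) and using (22),
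$$\eta\sum_{k=I}^K\|e_k\|^2\le C(\ell^2+\Lambda^3). \tag{24}$$
By (20) and (22), $\Lambda\le C\max_{[I,K]}\|e_k\|$ and $\ell\le C\max_{[I,j]}\|e_k\|$. For large $k_1$ the cubic term is absorbed, leaving
$$\sum_{k=I}^K\|e_k\|^2\le C\max_{I\le k\le j}\|e_k\|^2. \tag{25}$$

We claim that the left side is at most $C\|e_I\|^2$, and argue by induction on the number of patterns in $[I,K]$. With one pattern, $j=I$. Otherwise $[I,j-1]$ has fewer patterns, so $\|e_k\|\le C\|e_I\|$ on it. Moreover $\|e_j\|\le4\|e_{j-1}\|$ by (9) and (22). Now (25) proves the claim.

Letting $K\to\infty$, the tails $S_I=\sum_{k\ge I}\|e_k\|^2$ satisfy $S_I\le C(S_I-S_{I+1})$, where we may take $C>1$. Hence, for $k\ge k_0$ with $k_0$ large,
$$\|e_k\|^2\le S_k\le C(1-1/C)^{k-k_0}\|e_{k_0}\|^2 .$$

*Part (iii).* Once the pattern is constant, the prediction is bilinear in $(a,W)$ along the iterates. So (22) gives
$$e_{k+1}=(I_n-H_k)e_k+O(\|e_k\|^2).$$
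By (23), $e_k$ lies in the range of $H_k$, on which the eigenvalues of $I_n-H_k$ belong to $[\eta-1,\,1-h\lambda^*]$. Thus $\|e_{k+1}\|\le q\|e_k\|$ for all large $k$. □

**Remark 2.** If the weights are assumed to converge, as in Theorem 1, then parts (ii) and (iii) hold without (3). Indeed, boundedness and $g_k\to0$ are then automatic, and $\|\Delta p_k\|\le Cg_k$ replaces (9). Inequality (24) uses neither Lemma 2 nor (17), and it implies the estimate (13) needed in Lemma 6.

### 3.5 Toy Example - A Single Neuron

We return to the original scaling. Take $m=1$ and the inputs $(1,0)$, $(0,1)$, $(0,-1)$, and write $\theta=(a,s,t)$ with $w=(s,t)$. For $s>0$,
$$s^2\le\lambda_{\max}(H)\le s^2+t^2+2a^2 .$$

The first example shows that the constant $2$ in (2) cannot be increased, and that $\delta$ must tend to $0$ with $\eta$.

**Proposition 1.** *Let $h=1$ and $\mu\in(0,1/4]$. There are labels with $\|y\|\le4\mu$ and a GD trajectory with $|a_k|\le\mu$ and $\lambda_{\max}(H_k)\le2-\mu/2$ whose error $v_k$ does not converge.*

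*Proof.* For small $a>0$, put
$$s=\sqrt{2-\mu},\quad \beta=\frac{\mu a^2s}{2/(1-\mu^2)-a^2},\quad \tau=\sqrt{\mu^2a^2-\beta^2},\quad t=\frac{\mu a^2-\beta s}{\tau}.$$
Let $\theta_\pm=(a_\pm,s_\pm,t_\pm)=(a,s,t)\pm(\mu a,\beta,\tau)$. As $a\to0$, we have $t/\tau\to\frac12+\mu-\frac12\mu^2\in(0,1)$, so $t_-<0<t_+$. Choose
$$y_1=a_+s_+-\frac{2\beta}{a_+}=a_-s_-+\frac{2\beta}{a_-},\qquad y_2=a_+t_+-\frac{2\tau}{a_+},\qquad y_3=-a_-t_--\frac{2\tau}{a_-}.$$
The two expressions for $y_1$ agree by the choice of $\beta$.

At $\theta_\pm$, we have $X^\top Dv=\pm2(\beta,\tau)/a_\pm$ and $\beta s_\pm+\tau t_\pm=\mu a\,a_\pm$. The gradient is therefore $\pm2(\mu a,\beta,\tau)$, and GD exchanges $\theta_+$ and $\theta_-$. The first coordinate of the error alternates between two distinct values.

Finally, as $a\to0$, we have $\lambda_{\max}\to2-\mu$ and $y\to\big(0,-\frac{2\mu}{1+\mu},-\frac{2\mu}{1-\mu}\big)$, which gives the stated bounds. □

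The second example shows that (2) cannot be replaced by smallness of $h$ in terms of the data and the initialization. It follows an instability of the kind studied in [13] all the way to the edge of stability.

**Proposition 2.** *Let $y=(1,-\frac12,-\frac14)$, and start at the global minimizer $\theta_0=(1,1,0)$. For every $\eta\in(0,1]$ and all sufficiently small $h$, inequality (2) fails at some step. The first such step is of order $h^{-4}$.*

*Proof.* Put $e=as-1$. Let $u$ equal $at+\frac12$, $\frac14$ or $at-\frac14$ according to whether $t>0$, $t=0$ or $t<0$. For $s>0$, one step gives
$$s'=s-hae,\qquad t'=t-hau,\qquad a'=a-h(se+tu),$$
and hence $e'=(1-h(a^2+ss'))e-hs'tu$. We show that a step satisfying (2) preserves
$$s\ge\tfrac12,\qquad s^2|e|\le\sqrt h,\qquad s|t|\le2h,\qquad Q=s^2+t^2-a^2\ge0 .$$

These conditions imply $as=1+O(\sqrt h)$, $s'/s=1+O(h^{3/2})$, $tu\ge0$ and $\frac14\le|u|\le1$. Since $hs^2\le2-\eta$, for small $h$ we get
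$$s'^2|e'|\le(1+O(h^{3/2}))\big(1-\tfrac14\eta hs^2\big)\sqrt h+O(h^2s^2)\le\sqrt h .$$
Next, $|t'|\le\max\{|t|-ha/4,\ ha\}$ gives $s'|t'|\le2h$. The increment
$$Q'-Q=h^2\big(a^2e^2+a^2u^2-(se+tu)^2\big)$$
lies between two positive constant multiples of $h^2/s^2$. So $Q'\ge0$, which gives $s'^4\ge(1+e')^2-4h^2$ and $s'\ge\frac12$.

Under these conditions, $\lambda_{\max}(H)$, $s^2$ and $1+Q$ are comparable. Thus $(1+Q)^2$ grows by an amount of order $h^2$ per step, and $\lambda_{\max}(H_k)$ is of order $\sqrt{1+h^2k}$ up to and including the first failure of (2). The claim follows. □

## 4 Conclusion

This paper established convergence rates for constant-step GD on two-layer ReLU networks of any width, without assuming convergence, convexity or a spectral gap. Under Assumption 1, the error tends to one of finitely many least-squares residuals. The convergence is linear unless the smallest output weight tends to zero. For generic labels, the weights converge in all cases, and the error misses a given accuracy during only polylogarithmically many iterations.

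The results are asymptotic. Their constants depend on the trajectory, and $R$ is large when some inputs are nearly linearly dependent. The bound (4) counts the exceptional iterations but does not locate them, and we do not know whether generic labels always give a linear rate. It also remains open whether the weights converge for all labels.
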